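# A SHORT PROOF OF THE EIGENVALUE ASYMPTOTICS FOR THE SZEGŐ DICTIONARY AND AN APPLICATION TO SAMPLED ATOMS

Claude

*Autonomous unpublished manuscript*

Let $H$ be the Gram matrix of the normalized Szegő kernels on the polar grid of the unit disk with $N_1$ equally spaced radii and $N_2$ equally spaced angles. A theorem of Qian, Li and Mai states that, for fixed $k$, the $k$-th largest eigenvalue of $H/(N_1N_2)$ tends to $1/(2k-1)-1/(2k+1)$ as $N_1,N_2\to\infty$. We give a short, self-contained proof. The geometric series writes this matrix as a sum of positive semidefinite matrices of rank at most one. The first $N_2$ terms are exactly orthogonal, and the rest have small total trace. The proof also gives the error bound $1/N_1+1/(2N_2+1)$, uniformly in $k$. As an application, we estimate the leading singular values of the dictionary matrix sampled at roots of unity.

*Keywords*: Hardy space; Szegő kernel; dictionary; Gram matrix; singular value.

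AMS Subject Classification: 15A18, 15A42, 30H10, 41A20

## 1. Introduction

Sparse approximation methods, such as matching pursuit [8] and basis pursuit [4], build a signal from a few members of a redundant family of unit vectors, called a dictionary. The singular values of a finite dictionary measure its redundancy. In the Hardy space $H^2(\mathbb D)$ of the unit disk, a natural family consists of the normalized Szegő kernels

$$d_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar a z},\qquad a\in\mathbb D, \tag{1.1}$$

on which adaptive Fourier decomposition [10] is based.

Qian, Li and Mai [9] studied compressed sensing with these atoms, taking the parameters $a$ from a polar grid. Their main result [9, Theorem 3.2] gives the limit of each normalized eigenvalue of the Gram matrix. They first treat a single circle, by means of a triangular splitting, an angular Riemann sum and Stolz's theorem. They then assemble the circles into a block matrix and compute its limiting Rayleigh quotients along tensor product vectors. These limits are finally identified with the eigenvalues, a step that needs further justification (see Remark 3.1). This is the only argument written for the theorem that we have seen. We have not been able to consult the related paper of Li and Qian [7].

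General results on kernel matrices offer another route. For random nodes, Koltchinskii and Giné [6], Braun [3], and Rosasco, Belkin and De Vito [11] compare the spectrum of a kernel matrix with that of an integral operator. The method closest to ours is the truncation method of [6, 3], of which [1] gives an account. One cuts off the eigenfunction expansion of the kernel and controls the remainder by a perturbation inequality, which in [3] is Weyl's. The sampled eigenfunctions are only approximately orthonormal, so a second perturbation estimate is needed, which in [3] is Ostrowski's theorem. The cutoff must then be chosen to make both errors small.

We borrow the idea of truncation, and observe that on the polar grid a cutoff after $N_2$ terms leaves a matrix that is already diagonalized. This removes the integral operator, the second perturbation estimate and the balancing of errors. It also removes the single-circle theorem and the block computation of [9]. What remains is a geometric series, a sum of roots of unity, a Riemann sum for $r^{2n}$ and the monotonicity of eigenvalues. The orthogonality we use is a discrete form of the familiar fact that radial Toeplitz operators are diagonal in the monomials; see, for example, [5].

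Section 2 fixes the notation and proves two elementary lemmas. Section 3 proves the theorem. Sections 4 and 5, which the proof does not need, contain a numerical example and the application to sampled atoms.

## 2. Preliminaries and Notations

The inner product of $f=\sum f_nz^n$ and $g=\sum g_nz^n$ in $H^2(\mathbb D)$ is $\langle f,g\rangle=\sum f_n\bar g_n$. We write $X^*$ for the conjugate transpose of a matrix or vector, and $\|\cdot\|$ for the Euclidean norm. The eigenvalues of a Hermitian matrix $X$, with multiplicity, are $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$. Throughout, $0^0=1$.

Let $N_1,N_2$ be positive integers, and put $N=N_1N_2$, $r_p=p/N_1$ and $\omega=e^{2\pi i/N_2}$. Let $a_1,\dots,a_N$ list the points

$$r_p\,\omega^q,\qquad 0\le p<N_1,\quad 0\le q<N_2. \tag{2.1}$$

As in [9], the origin is listed $N_2$ times. The $n$-th Taylor coefficient of $d_a$ is $\sqrt{1-|a|^2}\,\bar a^n$, so the Gram matrix $H$ has entries

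$$H_{jl}=\langle d_{a_l},d_{a_j}\rangle=\sqrt{1-|a_j|^2}\sqrt{1-|a_l|^2}\sum_{n=0}^\infty a_j^n\,\bar a_l^{\,n}. \tag{2.2}$$

Its diagonal entries equal $1$, and hence $\operatorname{Trace}(H/N)=1$.

**Lemma 2.1.** *For each integer $n\ge0$, the number $s_n=\frac1{N_1}\sum_{p=0}^{N_1-1}r_p^{2n}$ satisfies*

$$0\le\frac1{2n+1}-s_n\le\frac1{N_1}. \tag{2.3}$$

**Proof.** The function $r^{2n}$ is nondecreasing on $[0,1]$. Its integral $1/(2n+1)$ therefore lies between the left Riemann sum $s_n$ and the right Riemann sum, which is at most $s_n+1/N_1$. $\square$

The second lemma is Weyl's monotonicity principle [2, Chapter III] combined with the trace. We include the classical proof.

**Lemma 2.2.** *Let $A$ and $R$ be $N\times N$ Hermitian matrices, with $R$ positive semidefinite. Then*

$$0\le\lambda_k(A+R)-\lambda_k(A)\le\operatorname{Trace}(R),\qquad 1\le k\le N. \tag{2.4}$$

**Proof.** Take orthonormal eigenbases of $A$ and $A+R$, ordered by decreasing eigenvalue. By dimension, the span of the first $k$ eigenvectors of $A$ and the span of the last $N-k+1$ eigenvectors of $A+R$ share a unit vector $x$. Thus

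$$\lambda_k(A)\le x^*Ax\le x^*(A+R)x\le\lambda_k(A+R).$$

So the $N$ differences in (2.4) are nonnegative. Their sum is $\operatorname{Trace}(R)$, which therefore bounds each of them. $\square$

## 3. Asymptotic Eigenvalues

**Theorem 3.1.** *Let $H$ be the Gram matrix (2.2) on the grid (2.1). For all $N_1,N_2\ge1$ and $1\le k\le N$,*

$$\left|\frac{\lambda_k(H)}{N_1N_2}-\left(\frac1{2k-1}-\frac1{2k+1}\right)\right|\le\frac1{N_1}+\frac1{2N_2+1}. \tag{3.1}$$

*In particular, for each fixed $k\ge1$, and with no relation imposed between $N_1$ and $N_2$,*

$$\lim_{\substack{N_1\to\infty\\ N_2\to\infty}}\frac{\lambda_k(H)}{N_1N_2}=\frac1{2k-1}-\frac1{2k+1}. \tag{3.2}$$

**Proof.** Formula (2.2) says that

$$\frac HN=\sum_{n=0}^\infty u_nu_n^*,\qquad\text{where}\quad u_n=\frac1{\sqrt N}\Big(\sqrt{1-|a_j|^2}\;a_j^n\Big)_{j=1}^N\in\mathbb C^N. \tag{3.3}$$

Since $|a_j|<1$, the norms $\|u_n\|$ are nonincreasing. Summing over the grid gives

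$$u_m^*u_n=\Bigg(\frac1{N_1}\sum_{p=0}^{N_1-1}(1-r_p^2)\,r_p^{m+n}\Bigg)\Bigg(\frac1{N_2}\sum_{q=0}^{N_2-1}\omega^{(n-m)q}\Bigg). \tag{3.4}$$

The second factor vanishes when $0<|n-m|<N_2$. Hence $u_0,\dots,u_{N_2-1}$ are pairwise orthogonal. Taking $m=n$ gives $\|u_n\|^2=s_n-s_{n+1}$.

It follows that the ordered eigenvalues of $A=\sum_{n<N_2}u_nu_n^*$ are $s_{k-1}-s_k$ for $1\le k\le N_2$, followed by zeros. The remainder $R=H/N-A$ is positive semidefinite by (3.3), and its trace is $1-(s_0-s_{N_2})=s_{N_2}$. Lemma 2.2 now gives

$$0\le\frac{\lambda_k(H)}N-(s_{k-1}-s_k)\le s_{N_2},\qquad 1\le k\le N_2. \tag{3.5}$$

By Lemma 2.1, $s_{N_2}\le\frac1{2N_2+1}$, and $s_{k-1}-s_k$ is within $1/N_1$ of $\frac1{2k-1}-\frac1{2k+1}$. This proves (3.1) for $k\le N_2$, and with it (3.2).

For $N_2<k\le N$ we have $\lambda_k(A)=0$, so $\lambda_k(H)/N$ lies in $[0,\frac1{2N_2+1}]$ by Lemma 2.2. So does $\frac1{2k-1}-\frac1{2k+1}$, and (3.1) holds again. $\square$

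**Remark 3.1.** The limit (3.2) is Theorem 3.2 of [9]. Up to normalization and complex conjugation, the $u_n$ are the test vectors used there, and [9, Remark 3.2] notes that the limits add up to the normalized trace.

Rayleigh quotients along orthogonal vectors need not be eigenvalues, even when they exhaust the trace. For example, the $2\times2$ matrix of ones has quotients $1,1$ on the standard basis and eigenvalues $2,0$. The identity (3.3) supplies the missing information. It also shows that the $u_n$ are approximate eigenvectors, as asserted in [9]: for $n<N_2$,

$$\Big\|\frac HNu_n-(s_n-s_{n+1})u_n\Big\|=\|Ru_n\|\le\operatorname{Trace}(R)\,\|u_n\|\le\frac{\|u_n\|}{2N_2+1}.$$

**Remark 3.2.** We did not use the single-circle result [9, Theorem 3.1], but the same expansion gives it in exact form. Let $\alpha,\beta$ be real with $|\beta|<1$, and let $C$ be the $N\times N$ circulant matrix with entries $C_{ml}=\alpha/(1-\beta e^{2\pi i(l-m)/N})$. Put $v_n=N^{-1/2}(e^{-2\pi imn/N})_{m=0}^{N-1}$. Then $C/N=\alpha\sum_{n\ge0}\beta^nv_nv_n^*$. Since $v_0,\dots,v_{N-1}$ are orthonormal and $v_{n+N}=v_n$,

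$$\frac CN\,v_n=\frac{\alpha\beta^n}{1-\beta^N}\,v_n,\qquad 0\le n<N.$$

For fixed $n$, this eigenvalue tends to $\alpha\beta^n$ as $N\to\infty$.

## 4. Numerical Example

Inequality (3.5) locates the leading eigenvalues without any matrix computation. Take $N_1=50$ and $N_2=60$, the grid of [9, Sec. 4], so that $H$ has order $3000$. Then

$$s_0=1,\quad s_1=0.3234,\quad s_2=0.190133\ldots,\quad s_3=0.133057\ldots,\quad s_4=0.101377\ldots.$$

Bernoulli's inequality gives $1-j/50\le0.98^j$, and $0.98^{120}<0.0886$. Therefore

$$s_{60}=\frac1{50}\sum_{j=1}^{50}\Big(1-\frac j{50}\Big)^{120}\le\frac1{50}\cdot\frac{0.0886}{1-0.0886}<0.00195. \tag{4.1}$$

This yields the following intervals, with endpoints rounded outward.

| $k$ | Interval containing $\lambda_k(H)/3000$ | Limit (3.2) |
|---|---|---|
| 1 | $[0.6766,\ 0.6786]$ | $2/3\approx0.6667$ |
| 2 | $[0.1332,\ 0.1353]$ | $2/15\approx0.1333$ |
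| 3 | $[0.0570,\ 0.0591]$ | $2/35\approx0.0571$ |
| 4 | $[0.0316,\ 0.0337]$ | $2/63\approx0.0317$ |

## 5. Sampled Atoms

In computations each atom is replaced by $M$ samples. We take the samples at the $M$-th roots of unity. Put $\zeta=e^{2\pi i/M}$, and let $\mathcal D$ be the $M\times N$ matrix whose $j$-th column is $(d_{a_j}(\zeta^t))_{t=0}^{M-1}$, scaled to unit length. Denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$.

In [9, Sec. 2], the sampled Gram matrix is compared with $H$ by letting $M\to\infty$ on a fixed grid. The argument of Sec. 3 applies to $\mathcal D$ directly, and lets $M$, $N_1$ and $N_2$ grow independently.

**Theorem 5.1.** *Let $\mathcal D$ be as above, with $M,N_1,N_2\ge1$, and let $L=\min(M,N_2)$. For $1\le k\le L$,*

$$\left|\frac{\sigma_k^2}N-\left(\frac1{2k-1}-\frac1{2k+1}\right)\right|\le\frac1{N_1}+\frac1{2L+1}. \tag{5.1}$$

**Proof.** If $z^M=1$, then $(1-\bar az)^{-1}=(1-\bar a^M)^{-1}\sum_{n<M}\bar a^nz^n$. So the $j$-th column of $\mathcal D$ is a unimodular multiple of $Fw_j$, where $F=M^{-1/2}(\zeta^{tn})_{t,n=0}^{M-1}$ is unitary and $w_j$ is the unit vector

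$$w_j=c(|a_j|)\,\big(\bar a_j^{\,n}\big)_{n=0}^{M-1},\qquad c(r)=\sqrt{\frac{1-r^2}{1-r^{2M}}}.$$

Hence $\mathcal D$ has the same singular values as $W=(w_1\ \cdots\ w_N)$. The matrix $W^*W/N$ has trace $1$, and

$$\frac{W^*W}N=\sum_{n<M}\tilde u_n\tilde u_n^*,\qquad \tilde u_n=\frac1{\sqrt N}\big(c(|a_j|)\,a_j^n\big)_{j=1}^N. \tag{5.2}$$

Formula (3.4), with $c(r_p)^2$ in place of $1-r_p^2$, shows that $\tilde u_0,\dots,\tilde u_{L-1}$ are orthogonal with nonincreasing norms. Since $c(r)^2\ge1-r^2$, Lemma 2.2 gives

$$\frac{\sigma_k^2}N\ge\|\tilde u_{k-1}\|^2\ge s_{k-1}-s_k,\qquad 1\le k\le L.$$

The $L$ differences $\sigma_k^2/N-(s_{k-1}-s_k)$ are thus nonnegative, and their sum is at most $1-(s_0-s_L)=s_L$. Each of them lies in $[0,s_L]$, and Lemma 2.1 gives (5.1). $\square$
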